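# A Sharp Noise Threshold for Learning Causal Trees without Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal trees with latent internal nodes can be learned efficiently by experimenting on their inputs, but are cryptographically hard to learn from observations alone. We determine how much noise in the mechanisms removes the need for experiments.

Consider Boolean causal trees of known structure, with at most $k$ parents per node and all conditional probabilities in $[p,1-p]$. For every $k\ge2$ we give an explicit constant $p_k$ with the following properties. For fixed $k$ and $p>p_k$, the conditional probability of the root can be learned from observations in polynomial time under every input distribution. For $p<p_k$ it cannot, unless Blum integers can be factored in probabilistic polynomial time.

We also prove that $p_k$ is the threshold for reliable computation by formulas of noisy $k$-input gates. To our knowledge, that threshold was previously known only for $k=2$ and for odd $k$.

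## Introduction

Experiments are usually justified in causal modeling by the failure of observations to identify a model. Tadepalli, Barrie, and Russell (2019) argue for a second justification, which is computational. They study Boolean causal trees of known structure in which only the leaves and the root are observed. Extending the deterministic result of Tadepalli and Russell (1998), they give a polynomial-time learner whose experiments set the leaves and return the probability of the root. Without experiments, the problem is as hard as predicting Boolean formulas (Pitt and Warmuth 1990; Kearns and Valiant 1994).

This hardness argument uses deterministic mechanisms. It leaves open which noisy mechanisms make experiments necessary. The question arises in their own simulations, where the probabilities are placed within $0.1$ of zero or one to make learning difficult. Schapire (1994) learns certain probabilistic read-once formulas without experiments, but requires independent inputs.

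In this paper we answer the question for arbitrary input distributions and arbitrary conditional probability tables (CPTs) with entries in $[p,1-p]$. For each in-degree $k$ there is a sharp threshold $p_k$.

- For fixed $p>p_k$, observations suffice. Least squares on features determined by the tree learns the conditional probability of the root in polynomial time. The number of examples does not depend on the size of the tree (Theorem 3).
- For $p<p_k$, no polynomial-time learner reaches a certain constant error from observations, assuming that factoring Blum integers is hard. This holds even on complete $k$-ary trees (Theorem 4).

The learner outputs a predictor and does not recover the CPTs. The exponent in its running time depends on $k$ and $p$. We do not settle the single value $p=p_k$.

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $p_k$ | $(3-\sqrt7)/4\approx0.089$ | $1/6$ | $\approx0.197$ | $7/30$ | $\approx0.2498$ | $19/70$ |

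Table 1: The threshold for small in-degrees.

The closest earlier work concerns reliable computation from noisy gates (von Neumann 1956). The largest noise that formulas can tolerate was found by Hajek and Weller (1991) for $k=3$, by Evans and Schulman (2003) for all odd $k$, and by Evans and Pippenger (1998) and Unger (2008) for $k=2$. We know of no earlier determination for even $k\ge4$. Our constants agree with the known ones and supply all the remaining cases (Theorem 5). For even $k$, the extremal gate operates at a biased point slightly away from $1/2$.

The proof has two main steps. The first is a sharp contraction inequality for a single mechanism. Measuring a signal against a weight that depends on its bias follows the work just cited, particularly Unger's. Our weight reduces the inequality to an extremal problem about sums of independent bits, which we solve with the help of the averaging argument of Hoeffding (1956).

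Contraction alone leaves $\mathrm{poly}(1/\epsilon)$ relevant inputs at error $\epsilon$, and a table over those inputs is exponentially large. The second step reduces this to $\mathrm{poly}(1/\epsilon)$ monomials. It adapts three ideas from approximate counting: analytic interpolation (Barvinok 2016), enumeration of small connected sets (Patel and Regts 2017), and extension of real contraction to a complex neighborhood (Peters and Regts 2019). Learning through polynomial approximation goes back to Linial, Mansour, and Nisan (1993).

## Problem Setup

A causal tree has $n$ Boolean nodes, and its edges point from the leaves toward the root. The *parents* of a node are its direct causes. The leaves hold the input $x$. Every other node, including the root, draws its value from its CPT using independent randomness. We write $f(x)=P(\text{root}=1\mid x)$.

**Definition 1** *For $0\le p\le 1/2$, a causal tree is $(k,p)$-noisy if every node has at most $k$ parents and every CPT entry lies in $[p,1-p]$.*

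Put $\theta=1-2p$. Each CPT has the form $g=p+\theta G$ for some $G:\{0,1\}^k\to[0,1]$, which may ignore some arguments. We extend $G$ and $g$ multilinearly. The parents of a node are independent given $x$. If their probabilities of being 1 form the vector $q$, the node is therefore 1 with probability $g(q)$.

**Definition 2** *A passive learner receives the tree structure, parameters $\epsilon,\delta$, and independent examples $(x,Y)$. The input $x$ has an arbitrary unknown distribution $D$, and $Y$ is a bit with mean $f(x)$. With probability at least $1-\delta$, the learner must output a polynomial-time evaluable $\hat f$ with $E_D(\hat f-f)^2\le\epsilon$.*

By Markov's inequality, squared error $\epsilon\gamma^2$ gives an $\epsilon$–$\gamma$-approximate model in the sense of Kearns and Schapire (1994).

**Definition 3** *Let $T(q)=P(\mathrm{Bin}(k,q)>k/2)$. Let $\alpha$ be the least solution in $[1/2,1]$ of*
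$$T(\alpha)+(\alpha-\tfrac12)T'(\alpha)=\tfrac12 .$$
*Set $\theta_k=1/T'(\alpha)$ and $p_k=(1-\theta_k)/2$.*

We write $\bar\alpha=1-\alpha$. The defining equation is equivalent to
$$p_k+\theta_kT(\alpha)=\bar\alpha. \tag{1}$$

**Lemma 1** *For odd $k$, $\alpha=1/2$. For even $k$, $1/2<\alpha\le1/2+1/(4k)$. In both cases $0<p_k<1/2$.*

**Proof:** For odd $k$ we have $T(1/2)=1/2$. For $k=2m$, put $c=\binom{2m}{m}4^{-m}$. Then
$$T(\tfrac12)=\frac{1-c}2,\qquad T'(q)=kc\cdot2q\,\big(4q(1-q)\big)^{m-1}.$$
The derivative increases on $[1/2,m/(k-1)]$. On this interval,
$$T(q)+(q-\tfrac12)T'(q)\ge\frac{1-c}2+2kc\,(q-\tfrac12),$$
and the right side reaches $1/2$ at $q=1/2+1/(4k)$. Finally, $T'(\alpha)=2\alpha>1$ for $k=2$, and $T'(\alpha)\ge T'(1/2)\ge3/2$ for $k\ge3$. □

## Contraction in Noisy Causal Trees

In this section we show that above $p_k$ every mechanism shrinks small changes in its parents' probabilities, provided that changes are measured against the following weight.

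**Definition 4** *Let $d=k(\alpha-1/2)$, $t=\alpha-d$, and*
$$Q=[0,d]\cup\{\bar\alpha,\alpha\}\cup[1-d,1].$$
*The weight $w:[0,1]\to[0,1/4]$ equals $q(1-q)$ on $Q$ and is interpolated linearly across the gaps of $Q$.*

Lemma 1 gives $0\le d\le1/4<\bar\alpha$ and $0<t\le1/2$. The weight is concave, symmetric about $1/2$, positive on $(0,1)$, and at most $q(1-q)$. Moreover,
$$w(y)=\alpha\bar\alpha+t(y-\bar\alpha)\ \text{ on }[d,\bar\alpha],\qquad w(y)=\alpha\bar\alpha\ \text{ on }[\bar\alpha,\alpha]. \tag{2}$$

For a vector $q$ of probabilities, let $X_i$ be independent bits with means $q_i$. Put $N=\sum_iX_i$ and $\mu=\sum_iq_i$. Computing the covariance of each $X_i$ with $G(X)$ gives
$$\sum_iq_i(1-q_i)\,\partial_iG(q)=E[(N-\mu)G(X)]. \tag{3}$$

### Sums of independent bits

For an integer $j$, let $\Phi_j(q)=E(N-j)_+$, where $s_+=\max(s,0)$. We use two elementary properties.

*Averaging.* If $q_1+q_2$ and the remaining entries are held fixed, then
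$$\Phi_j(q)=\text{constant}+q_1q_2\,P(N-X_1-X_2=j-1). \tag{4}$$
Thus moving two entries toward each other, with their sum fixed, cannot decrease $\Phi_j$. Neither can replacing a set of entries by their mean.

*Reflection.* If $q$ has $\ell$ entries, then
$$\Phi_j(q)=\Phi_{\ell-j}(\mathbf 1-q)+\mu-j. \tag{5}$$

Let $B_\ell(\mu,j)$ denote $\Phi_j$ evaluated at $\ell$ equal entries with sum $\mu$.

**Lemma 2** *Let $0<\mu\le\ell$ and $0\le j\le\ell$. Put $v=\mu/\ell$, $\lambda=1-s/(\ell+1)$, and $\pi(y)=P(\mathrm{Bin}(\ell,y)=j)$. Then*
$$B_{\ell+1}(\mu,j)-B_\ell(\mu,j)=\frac{\mu^2}{\ell(\ell+1)}\int_0^1(1-s)\,P\big(\mathrm{Bin}(\ell-1,v\lambda)=j-1\big)\,ds. \tag{6}$$
*The right side also equals*
$$\frac{\mu j}{\ell(\ell+1)}\int_0^1\frac{1-s}{\lambda}\,\pi(v\lambda)\,ds. \tag{7}$$

**Proof:** Take one entry equal to $s\mu/(\ell+1)$ and $\ell$ entries equal to $v\lambda$. Their sum is $\mu$, and the two values differ by $v(1-s)$. Differentiating $\Phi_j$ in $s$ by (4) and integrating gives (6). The identity $P(\mathrm{Bin}(\ell-1,y)=j-1)=j\pi(y)/(\ell y)$ gives (7). □

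**Lemma 3** *If $\mu\ge0$, $2\mu+1\le\ell$ and $2j\le\ell$, then $B_{\ell+1}(\mu,j)\le B_{\ell+1}(\mu+1,j+1)$.*

**Proof:** If $j\le0$, the left side is $\mu-j$ and Jensen's inequality applies. If $j\ge1$ and $\mu=0$, the left side is zero. Assume that $j\ge1$ and $\mu>0$. By (5) and (7),
$$B_{\ell+1}(\mu+1,j+1)-B_\ell(\mu,j)=\frac{(\ell-\mu)(\ell-j)}{\ell(\ell+1)}\int_0^1\frac{1-s}{\lambda}\,\pi\big(1-(1-v)\lambda\big)\,ds .$$
Put $y_1=v\lambda$ and $y_2=1-(1-v)\lambda$. Comparing with (7), it suffices to prove
$$\log\frac{\pi(y_1)}{\pi(y_2)}\le\log\frac{\ell-\mu}{\mu}+\log\frac{\ell-j}{j}. \tag{8}$$

We have $0\le y_2-y_1\le1/(\ell+1)$ and $y_2\le(\mu+1)/(\ell+1)$. The function $-(\log\pi)'(y)=(\ell-j)/(1-y)-j/y$ is increasing. Since $\ell-\mu\ge\mu+1$, the left side of (8) is at most
$$\left(\frac{\mu-j}{\ell-\mu}+\frac{\mu+1-j}{\mu+1}\right)_+\le\frac{1+2(\mu-j)_+}{\mu+1}.$$

The first term on the right of (8) is at least $\log(1+1/\mu)\ge1/(\mu+1)$. The second is nonnegative. When $\mu>j$, it is at least
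$$\log\frac{\mu+(\mu-j)}{\mu-(\mu-j)}\ge\frac{2(\mu-j)}{\mu}.$$
This proves (8). □

### The extremal configuration

The next lemma explains the choice of $Q$. Its gaps are placed so that setting every entry to $\alpha$ solves two extremal problems at once.

**Lemma 4** *For $q\in Q^k$ and $\tau\in\{0,t\}$,*
$$E(N-\mu-\tau)_+\le V_\tau:=\alpha\bar\alpha\,T'(\alpha)-\tau T(\alpha).$$

**Proof:** When every entry is $\alpha$, we have $N-\mu-\tau\ge0$ exactly when $N>k/2$. Equation (3) then shows that equality holds.

For odd $k$, $Q=\{0,1/2,1\}$. Replacing a constant bit by a fair bit adds an independent mean-zero term to $N-\mu$. The claim follows from Jensen's inequality.

Now let $k=2m$. Put $j=\lceil\mu+\tau\rceil$ and append the entry $z=j-\mu-\tau$ to $q$. Linear interpolation between consecutive integers gives
$$E(N-\mu-\tau)_+=\Phi_j(q,z).$$
There are now $k+1$ entries with sum $j-\tau$, and $k$ of them lie in $Q$. Write $\alpha^{[k]}$ for $k$ copies of $\alpha$. The same construction, together with (5), gives
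$$V_0=\Phi_{m+1}(\alpha^{[k]},1-d)=\Phi_m(\bar\alpha^{[k]},d),\qquad V_t=\Phi_{m+1}(\alpha^{[k]},\bar\alpha).$$

*Case 1: $\tau=0$.* By reflection we may assume $j\le m$. Some entry $e$ is at most $d$, since otherwise the sum would exceed $k\bar\alpha+d=m$. Averaging the other entries bounds $\Phi_j$ by
$$(1-e)B_k(j-e,j)+eB_k(j-e,j-1).$$
By Lemma 3 with $\ell=k-1$, this expression does not decrease as $j$ is raised to $m$ in unit steps. Now raise $e$ to $d$, lowering the other entries equally. This is an averaging move, and it ends at $\Phi_m(\bar\alpha^{[k]},d)=V_0$.

*Case 2: $\tau=t$ and $j=m+1$.* The sum is $k\alpha+\bar\alpha$. Some entry is at most $\bar\alpha$, since otherwise $k$ entries would be at least $\alpha$ and the last would exceed $\bar\alpha$. Average the other entries, then raise this one to $\bar\alpha$. We arrive at $V_t$.

For the remaining cases, let $c$ be as in Lemma 1 and put
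$$A=P(\mathrm{Bin}(k-1,\alpha)=m)=2c\,\alpha(4\alpha\bar\alpha)^{m-1}.$$
Then $A=T'(\alpha)/k\ge c$. Since $(k-1)\alpha=m-t$, comparing the pairs $(\alpha,\bar\alpha)$ and $(1,0)$ in (4) gives
$$V_t=B_{k-1}(m-t,m)+\alpha\bar\alpha A. \tag{9}$$
We also need the bound
$$P(\mathrm{Bin}(\ell,y)=m-1)\le c':=\frac{ck}{k-1}\qquad(\ell\ge k-2,\ 0\le y\le1). \tag{10}$$
For $\ell=k-2$, the maximum is $c'$, attained at $y=1/2$. For larger $\ell$, the maximum is attained at $y=(m-1)/\ell$. There the probability is unchanged when $\ell$ is replaced by $\ell-1$, so (10) follows by induction.

*Case 3: $\tau=t$ and $j\le m$.* Averaging and Lemma 3 with $\ell=k$ give $\Phi_j\le B_{k+1}(m-t,m)$. Applying (6) and (10) for $\ell=k-1$ and $\ell=k$, we obtain
$$B_{k+1}(m-t,m)-B_{k-1}(m-t,m)\le\frac{(k-1)^2\alpha^2c'}{k^2-1}=\frac{k}{k+1}\,\alpha^2c .$$
This is at most $\alpha\bar\alpha A$, because Lemma 1 gives
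$$2\bar\alpha(4\alpha\bar\alpha)^{m-1}\ge1-\frac1{2k}-\frac{m-1}{4k^2}\ge1-\frac5{8k}\ge\frac{k}{k+1}.$$
The claim follows from (9).

*Case 4: $\tau=t$ and $j\ge m+2$.* Put $j'=k+1-j$, so that $0\le j'\le m-1$. Reflection, averaging and Lemma 3 give
$$\Phi_j\le B_{k+1}(j'+t,j')-t\le B_{k+1}(m-1+t,m-1)-t .$$
Here $m-1+t=(k-1)\bar\alpha$. Apply (7) for $\ell=k-1$ and $\ell=k$, using (10) and $1/\lambda\le(\ell+1)/\ell$. Each of the two increments is at most
$$\frac{(k-1)\bar\alpha(m-1)c'}{2(k-1)^2}=\frac{\bar\alpha c}{4}\cdot\frac{k(k-2)}{(k-1)^2}\le\frac{\bar\alpha c}4 .$$
Their sum is at most $\alpha\bar\alpha A$. By (5), $B_{k-1}(m-1+t,m-1)-t=B_{k-1}(m-t,m)$. Equation (9) completes the proof. □

### The contraction inequality

**Theorem 1** *Let $p_k\le p\le1/2$ and $\rho=\theta/\theta_k$. Every CPT $g$ with at most $k$ parents and entries in $[p,1-p]$ satisfies*
$$\sum_iw(q_i)\,|\partial_ig(q)|\le\rho\,w(g(q))\qquad\text{for all }q\in[0,1]^k.$$

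**Proof:** Write $g=p+\theta G$, and put
$$W=\sum_iw(q_i)|\partial_iG(q)|,\qquad y=p_k+\theta_kG(q).$$
The value $g(q)$ is at least as close to $1/2$ as $y$ is, so $w(y)\le w(g(q))$. It therefore suffices to prove $\theta_kW\le w(y)$. Replacing $G$ by $1-G$ if necessary, assume $y\le1/2$.

Fix signs $\sigma_i$ and $\tau\in\{0,t\}$, and consider the function
$$u\mapsto\sum_i\sigma_iw(u_i)\,\partial_iG(u)-\tau G(u).$$
In each coordinate it is affine across every gap of $Q$. Its maximum over $[0,1]^k$ is therefore attained on $Q^k$. Complementing the inputs with $\sigma_i=-1$ preserves $Q$ and $w$, and makes all the signs positive. On $Q^k$, equation (3) then expresses the function as $E[(N-\mu-\tau)G(X)]$. This is at most $V_\tau$ by Lemma 4.

Hence $W\le V_\tau+\tau G(q)$. Multiplying by $\theta_k$ and using (1) gives
$$\theta_kW\le\alpha\bar\alpha+\tau(y-\bar\alpha).$$
By (2), this proves the claim whenever $y\ge d$.

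It remains to consider $p_k\le y<d$. This range is empty for odd $k$, where $d=0$. It is also empty for even $k\ge8$, where $\theta_k\le1/(kc)\le16/35$ and so $p_k>1/4$. For $k\in\{2,4,6\}$, complement inputs so that every $\partial_iG(q)\ge0$. Then $W\le E[(N-\mu)G(X)]$ by (3), and $w(y)=y(1-y)\le3/16$.

For $k=4$ and $k=6$, the Cauchy–Schwarz inequality gives
$$(\theta_kW)^2\le\frac k4\,\theta_k^2\,G(q)(1-G(q))=\frac k4\left(w(y)-\frac{1-\theta_k^2}4\right).$$
It suffices to check that $w(y)-4w(y)^2/k\le(1-\theta_k^2)/4$.

- For $k=4$, the left side is at most $39/256$. Substitution in Definition 3 shows that $\alpha>0.55$. Thus $T'(\alpha)>8/5$, and the right side exceeds $39/256$.
- For $k=6$, the left side is at most $42/256$. Since $\theta_6\le8/15$, the right side is at least $161/900$, which is larger.

For $k=2$, we have $E(N-\mu-1)_+=q_1q_2(1-q_1-q_2)_+\le1/27$. Hence
$$\theta_2W\le\theta_2\big(1/27+G(q)\big)=y-(p_2-\theta_2/27).$$
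Here $\alpha=(1+\sqrt7)/6$, so $y^2\le d^2<0.047<p_2-\theta_2/27$. Therefore $\theta_2W\le y-y^2$. □

## The Learning Algorithm

Throughout this section $p>p_k$ is fixed. Thus $\rho<1$ and $w_0:=w(p)>0$. We first embed the target in a one-parameter family of polynomials. We then extract a small set of features, and finally fit their coefficients.

### Damping the tree

Let $g_v$ be the CPT of node $v$, and let $m_v$ be the probability that $v=1$ on the all-zero input. For a fixed input $x$, define polynomials in a complex variable $z$ as follows. At a leaf, $q_v(z)=zx_v$. At every other node,
$$q_v(z)=(1-z)m_v+z\,g_v\big(q_{Pa(v)}(z)\big).$$
Then $q_{\rm root}(1)=f(x)$.

**Lemma 5** *There is $\beta=\beta(k,p)>0$ such that $|q_{\rm root}(z)|\le2$ for every $(k,p)$-noisy tree, every input, and every $z$ within distance $\beta$ of $[0,1]$.*

**Proof:** Put
$$\eta=\frac{(1-\rho)w_0}{32k^2},\qquad\beta=\frac{(1-\rho)w_0\,\eta}{2(k+3)}.$$
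Let $z_0\in[0,1]$ and $|z-z_0|\le\beta$. Every non-leaf node has $q_v(z_0)\in[p,1-p]$, and hence $w(q_v(z_0))\ge w_0$. We prove by induction that these nodes satisfy
$$|q_v(z)-q_v(z_0)|\le\eta\,w(q_v(z_0)). \tag{11}$$

Let $q$ and $q+\Delta$ be the parents' values at $z_0$ and $z$. Whether or not parent $i$ is a leaf, $|\Delta_i|\le\eta w(q_i)+\beta\le2\eta$.

Expand $g_v(q+\Delta)$ around $q$. First derivatives are at most 1 in absolute value, and derivatives of order $r$ are at most $2^r$. The terms of order at least two therefore contribute at most $e^{4k\eta}-1-4k\eta\le16k^2\eta^2$. Also, $|g_v(q+\Delta)-m_v|\le3$. Now
$$q_v(z)-q_v(z_0)=z_0\big(g_v(q+\Delta)-g_v(q)\big)+(z-z_0)\big(g_v(q+\Delta)-m_v\big).$$
By Theorem 1, its absolute value is at most
$$\eta\rho\,z_0w(g_v(q))+16k^2\eta^2+(k+3)\beta .$$
Concavity gives $z_0w(g_v(q))\le w(q_v(z_0))$. The last two terms sum to $\eta(1-\rho)w_0$. This proves (11), and the lemma follows. □

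### Finding the features

A *cluster* is a connected set $U$ of nodes that contains the root. Let $x_U$ be the product of the input variables in $U$, with the empty product equal to 1. There are at most $2^{kL}$ clusters of at most $L$ nodes. Indeed, a cluster can be described in breadth-first order using $k$ bits per node.

**Theorem 2** *For $p>p_k$ there is $\kappa=\kappa(k,p)\in(0,1)$ with the following property. For every $(k,p)$-noisy tree and every $L\ge1$, there are real coefficients $a_U$ such that*
$$\max_x\Big|f(x)-\sum_{|U|\le L}a_Ux_U\Big|\le\frac{2\kappa^{L+1}}{1-\kappa}.$$

**Proof:** Since $g_v(m_{Pa(v)})=m_v$, multilinearity gives
$$q_v(z)-m_v=z\sum_{\emptyset\ne S\subseteq Pa(v)}\partial_Sg_v(m_{Pa(v)})\prod_{u\in S}\big(q_u(z)-m_u\big).$$
Expand this recursively from the root. Each visited node contributes one factor of $z$. For $r\ge1$, the coefficient of $z^r$ in $q_{\rm root}$ is thus a linear combination of the $x_U$ with $|U|=r$, with coefficients independent of $x$.

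Let $\Omega$ be the open $\beta$-neighborhood of $[0,1]$. By the Riemann mapping theorem, there is a conformal map $\psi$ from the unit disk onto $\Omega$ with $\psi(0)=0$. After a rotation, $\psi(\kappa)=1$ for some $\kappa\in(0,1)$. Write
$$q_{\rm root}(\psi(\zeta))=\sum_{r\ge0}F_r(x)\,\zeta^r .$$
Lemma 5 and Cauchy's estimate give $|F_r(x)|\le2$. Since $\psi(0)=0$, each $F_r$ is a linear combination of a constant and the $x_U$ with $|U|\le r$. Set $\zeta=\kappa$, truncate after $r=L$, and take real parts. □

### The complete learner

The features depend on the structure of the tree but not on its CPTs. The learner can therefore list them before seeing any data.

**Algorithm 1** ClusterFit

1. Choose the least $L\ge1$ for which the bound in Theorem 2 is at most $\sqrt{\epsilon\delta}/4$.
2. List the features $x_U$ with $|U|\le L$.
3. Draw $R$ examples and fit $Y$ to these features by least squares.
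4. Return the fitted function, clipped to $[0,1]$.

**Theorem 3** *Fix $k\ge2$ and $p>p_k$. ClusterFit passively learns $(k,p)$-noisy trees under every input distribution, using $R=\mathrm{poly}(1/\epsilon,1/\delta)$ examples and time $\mathrm{poly}(n,1/\epsilon,1/\delta)$. If the structure is not given, time $n^{O(\log(2/(\epsilon\delta)))}$ suffices.*

**Proof:** We use Theorem 11.3 of Györfi et al. (2002). For labels in $[0,1]$, it states that clipped least squares over a linear space $\mathcal F$ of dimension at most $M$ has expected squared error at most
$$C\,\frac{M(1+\log R)}R+8\inf_{h\in\mathcal F}E_D(h-f)^2,$$
where $C$ is universal and $D$ is arbitrary.

Here $M\le2^{kL}=\mathrm{poly}(1/(\epsilon\delta))$, and Theorem 2 bounds the second term by $\epsilon\delta/2$. A polynomial value of $R$ gives the same bound for the first term. Markov's inequality then gives the required guarantee. Listing the features and solving least squares take polynomial time.

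If the structure is not given, use all monomials of degree at most $L$. □

## Hardness Results

Below the threshold, one particular mechanism amplifies small differences. Alternating amplification with logic is due to von Neumann (1956); see Shutty, Wootters, and Hayden (2020) for a general treatment.

Consider the gate that outputs 0 exactly when more than half of its $k$ inputs are 1, and flip its output with probability $p$. We call this the *amplifier*. On independent inputs of mean $q$, its output has mean $\varphi(q)=1-p-\theta T(q)$.

**Lemma 6** *For $0<p<p_k$, the map $\varphi$ has a unique fixed point $q_0$. It lies in $(p,1-p)$ and satisfies $\varphi'(q_0)<-1$.*

**Proof:** The map is strictly decreasing and sends $(0,1)$ into $(p,1-p)$. Its fixed point solves $q-1/2=\theta(1/2-T(q))$. For odd $k$, this gives $q_0=\alpha=1/2$.

For $k=2m$, the point $\alpha$ solves the same equation with $\theta_k<\theta$ in place of $\theta$, so $q_0>\alpha$. Moreover,
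$$T\Big(\frac m{k-1}\Big)\ge\frac{1-c}2+\frac{kc}{2(k-1)}>\frac12,$$
so $q_0<m/(k-1)$. In both cases $T'(q_0)\ge T'(\alpha)$, and hence $\theta T'(q_0)>1$. □

### Learning from observations

Approximate simulation of a formula is not enough for a learning reduction, because small deviations in the output probability might reveal internal values. We therefore make the output probability take exactly two values.

We use the following result of Kearns and Valiant (1994). Suppose that Boolean formulas of logarithmic depth can be predicted from random examples in polynomial time, with error at most $1/10$ under every distribution. Then Blum integers can be factored in probabilistic polynomial time.

**Theorem 4** *Fix $k\ge2$ and $p<p_k$. There is $\epsilon>0$ such that no $\mathrm{poly}(n)$-time passive learner achieves error $\epsilon$ with $\delta=1/3$ on all $(k,p)$-noisy complete $k$-ary trees, unless Blum integers can be factored in probabilistic polynomial time.*

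**Proof:** Increasing $p$ shrinks the class, so we may assume that $p$ is positive and rational. Put $h=\varphi\circ\varphi$. By Lemma 6, there is $s>0$ such that $h'>1$ on $[q_0-s,q_0+s]$. Since $h$ is increasing, the iterates of any point other than $q_0$ eventually remain at distance at least $s$ from $q_0$, on the side where they began.

Choose rationals $u_0<q_0<u_1$ close to $q_0$. Choose $r$ so that $a_0=h^r(u_0)$ and $a_1=h^r(u_1)$ satisfy $a_1-a_0\ge2s$. Define the multilinear function
$$H(q,q')=u_1-(u_1-u_0)\frac{(q-a_0)(q'-a_0)}{(a_1-a_0)^2}.$$
Its values on $\{0,1\}^2$ are within $(u_1-u_0)/(4s^2)$ of $u_1$. They therefore lie in $[p,1-p]$ if $u_0$ and $u_1$ were chosen close enough to $q_0$, so $H$ is an admissible CPT.

Represent a bit $b$ by the probability $a_b$. A node with CPT $H$, followed by $2r$ levels of amplifiers, computes NAND exactly in this representation. Each amplifier input is supplied by a separate copy of the preceding subtree. A literal or a constant is encoded by a node with entries in $\{u_0,u_1\}$, followed by the same amplifiers.

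Now consider formulas on $\nu$ variables with a given depth bound $O(\log\nu)$. There is an efficiently constructible universal formula of depth $O(\log\nu)$ that evaluates any of them from its description. Write it as a complete binary NAND formula and apply the construction above. Hard-wire the description bits into the bottom CPTs, and add ignored parents to make the tree complete and $k$-ary.

The tree has polynomial size. Its structure and the map that copies the variables to its leaves do not depend on the unknown formula. On an encoded input, the root has mean exactly $a_b$, where $b$ is the value of that formula.

A labeled example of the formula can therefore be converted into an example of the tree by tossing a coin of bias $a_b$. Run the learner with $\epsilon=(a_1-a_0)^2/40$, and threshold its hypothesis at $(a_0+a_1)/2$. By Markov's inequality, this predicts the formula with error at most $1/10$. □

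### Reliable computation

In the classical model, each gate computes a Boolean function of at most $k$ inputs and errs independently with probability exactly $p$. Leaves hold variables, which may repeat, or constants.

Following Unger (2008), a formula computes a Boolean function *with bias $\Delta$* if its acceptance probability on every 1-input exceeds that on every 0-input by at least $\Delta$. Reliable computation is possible if a single $\Delta>0$ can be achieved for all Boolean functions.

**Theorem 5** *For every $k\ge2$, reliable computation by formulas is possible for $0<p<p_k$ and impossible for $p_k<p\le1/2$.*

**Proof:** *Above the threshold.* Take two inputs that agree on all leaves of depth at most $L$, and interpolate linearly between them. At a non-leaf node, let $r_v=|\dot q_v|/w(q_v)$, where $q_v$ is its probability along this interpolation.

By Theorem 1, $r_v$ is at most $\rho$ times the largest ratio among its non-leaf parents. There is an additional term of at most $k/w_0$ if one of its leaf parents changes. Hence $r_v\le C_0:=k/(w_0(1-\rho))$ everywhere. No additional term occurs at depth less than $L$, so the root probability changes by at most $C_0\rho^L$.

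There are at most $k^L$ leaves of depth at most $L$. If a function depends on more than $k^L$ variables, one of those variables is absent from these leaves. The bias is then at most $C_0\rho^L$, which tends to zero as $L$ grows.

*Below the threshold.* We first determine the fixed points of $h=\varphi\circ\varphi$, using the Schwarzian derivative as in Singer (1978). Since $\log T'$ is strictly concave, the Schwarzian derivative of $\varphi$,
$$(\log T')''-\tfrac12\big((\log T')'\big)^2,$$
is negative on $(0,1)$. This property is preserved by composition, so $(h')^{-1/2}$ is strictly convex. By Rolle's theorem, $h$ has at most three fixed points.

Since $h(0)>0$, $h(1)<1$ and $h'(q_0)>1$, there are exactly three, say $a<q_0<b$. The iterates converge to $a$ on $[0,q_0)$ and to $b$ on $(q_0,1]$, uniformly on compact subsets. The map $\varphi$ exchanges $a$ and $b$.

Use small neighborhoods of $a$ and $b$ as the logical values. Amplification brings variables and constants into these neighborhoods, and $\varphi$ supplies negation. It suffices to find a gadget whose output lies strictly on the correct side of $q_0$ for one of AND, OR, NAND and NOR when its inputs and constants are exactly $a$ or $b$. Continuity and further amplification then make the gadget composable.

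Let $v_i$ be the amplifier's output mean when $i$ inputs have mean $b$ and the rest have mean $a$. Then $b=v_0>v_1>\dots>v_k=a$. Let $i$ be the least index with $v_i\le q_0$.

Suppose first that $v_i<q_0$. Leave two inputs free, fix $\max(i-2,0)$ inputs at $b$, and fix the rest at $a$. This gives NAND if $i\ge2$ and NOR if $i=1$.

Suppose next that $v_i=q_0$ and $k\ge3$. Leave two inputs free, fix $i-1$ inputs at $b$ and the rest at $a$, and apply many iterations of $h$. The result is near $b$, equal to $q_0$, or near $a$, according as zero, one or two of the free inputs are high. Feed $k-1$ copies of this result and one constant to a further amplifier. The constant $b$ gives AND when $i\ge2$, and the constant $a$ gives OR when $i=1$.

Finally, $v_1=q_0$ is impossible for $k=2$. It would give $q_0^2=ab$, and hence
$$b-q_0=\theta a(b-a)<\theta b(b-a)=q_0-a .$$
This contradicts $\sqrt{ab}<(a+b)/2$. □

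## Conclusions

For Boolean causal trees of bounded in-degree, the computational need for experiments has a sharp boundary, assuming that factoring Blum integers is hard. The boundary is the noise level at which a mechanism stops being able to amplify a signal. Below it, the latent nodes can carry out a hidden computation. Above it, the root is uniformly approximated by a short, known list of monomials, whatever the correlations among the inputs.

Learning at exactly $p=p_k$ remains open. So do the corresponding thresholds for larger domains and for networks in which a latent variable has several children.
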